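# Approximation Schemes for Uncapacitated Lot Sizing over Any Number of Alternative Facilities, under Bounded Holding-Cost Growth or Polynomial Demand Range

Claude

*Autonomous unpublished manuscript*

## Abstract

Decomposing a multi-facility planning model by product leaves an uncapacitated lot-sizing problem over $m$ alternative facilities and $T$ periods. We study this NP-hard problem when each facility has its own nonnegative setup, production and holding costs, and there is no backlogging, transshipment or shipping cost. We give two $(1+\varepsilon)$-approximation algorithms whose running times are polynomial in $m$.

If no facility's holding cost rises by more than a constant factor over the horizon, the first takes $T^{O(1/\varepsilon)}$ times a polynomial in the input size. The second allows arbitrary holding costs. For fixed $\varepsilon$ it takes $D^{O(\log\log D)}$ times a polynomial, where $D$ is total demand divided by the smallest positive demand.

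Under the Gap Exponential Time Hypothesis, the first exponent is optimal up to a constant factor and the second up to its $\log\log D$ factor. If both holding costs and demands may have exponential range, approximation within $(1-\alpha)\ln T$ is NP-hard for every fixed $\alpha>0$. The schemes extend to the capacitated multi-item model without setup times, with capacities enlarged by a factor $1+\varepsilon$ and an additive error independent of the number of items.

## 1. Introduction

A manufacturer with several plants qualified for the same product must decide where, as well as when, to make it. Wu and Golbasi (1998) model this decision for the electronics and semiconductor industries. They separate it into a resource subproblem and one subproblem per product. The method depends on solving the product subproblem quickly for any number of facilities, and their report proposes a shortest path algorithm for it.

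That algorithm is not exact when holding costs differ among facilities (see Section 2.2). The journal version of the report (Wu and Golbasi 2004) shows that the general-cost subproblem is NP-hard. It gives an exact algorithm that is exponential in the number of periods, and keeps the shortest path as a heuristic. Cunha, Kramer and Melo (2021) prove hardness for a related model with transfers between plants. These results leave open whether a product can be planned to within a guaranteed small error when both the number of facilities and the horizon are large.

The usual lot-sizing tools do not answer this question. The algorithm of Wagner and Whitin (1958), the approximation algorithms of Levi, Lodi and Sviridenko (2008) and Li (2017), and the Monge-cost results of Paul and Williamson (2020) all use a consistent ranking of production lots. With facility-specific holding costs, two lots can overtake each other any number of times. The general guarantee is then the factor $1+\ln T$ of the greedy facility location heuristic (Hochbaum 1982). We know of no earlier approximation scheme that allows arbitrarily many facilities and periods.

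This paper makes three contributions. All concern nonnegative costs, without backlogging, transshipment or shipping costs.

1. When holding costs rise by at most a constant factor, a shortest path in a suitably enlarged network gives a polynomial-time approximation scheme (Theorem 1). Demands, production costs and setup costs are arbitrary, and holding costs may fall arbitrarily.

2. For arbitrary holding costs and fixed $\varepsilon$, we give a scheme that takes $D^{O(\log\log D)}$ times a polynomial (Theorem 2). It is therefore almost polynomial when demands have polynomial range. This is our main technical result. Its only structural requirement is that the unit cost of serving demand from a given lot does not decrease with time.

3. We prove matching or nearly matching lower bounds under the Gap Exponential Time Hypothesis (Theorem 4). If neither restriction is imposed, the greedy factor is essentially best possible unless P = NP (Theorem 5).

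Capacity prices preserve both restrictions. Theorem 3 uses this to treat the capacitated multi-item model, with slightly enlarged capacities and an additive error.

Several ingredients come from other settings. The nested grids of Section 2.2 follow the portals of Arora (1998). Fixing a budget and optimizing another quantity goes back to Ibarra and Kim (1975). Guessing how a budget divides between two recursive calls appears in Chekuri and Pál (2005), and geometric rounding along a shallow recursion in Lampis (2014). What is new is a way of splitting a multi-facility plan so that a recursive call need only advance as far as its budget allows. No period is ever guessed.

## 2. A Multi-Facility Lot-Sizing Model

### 2.1 The Product Subproblem

There are $n$ items, $m$ facilities and $T$ periods. Item $i$ has demand $d^i_t$ in period $t$. At facility $j$ it has setup cost $K^i_j$, unit production cost $c^i_{jt}$, unit holding cost $h^i_{jt}$ and capacity consumption rate $\beta^i_{jt}$. All data are nonnegative rationals, and the capacities $cap_{jt}$ are positive. The variables are production $x$, inventory $I$, deliveries $b$ and setup indicators $\delta$. The model solved in Section 3 of Wu and Golbasi (1998), with zero initial stock, is as follows.

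**Problem (P):**

$$\text{Minimize}\quad \sum_{i,j,t}\left(c^i_{jt}x^i_{jt}+K^i_j\delta^i_{jt}+h^i_{jt}I^i_{jt}\right)$$

subject to

$$\sum_i\beta^i_{jt}x^i_{jt}\le cap_{jt}, \tag{1}$$

$$x^i_{jt}+I^i_{j,t-1}=b^i_{jt}+I^i_{jt},\qquad \sum_j b^i_{jt}=d^i_t,\qquad I^i_{j0}=0, \tag{2}$$

$$x,I,b\ge0,\qquad \delta^i_{jt}\in\{0,1\},\qquad x^i_{jt}>0\Rightarrow\delta^i_{jt}=1. \tag{3}$$

Dropping (1) gives one *product subproblem* $(P_i)$ per item. We omit the index $i$ until Section 3.4 and assume that some demand is positive.

A *lot* is a pair $o=(j,s)$. It has start $s_o=s$ and setup cost $K_o=K_j$. Its unit cost in period $t\ge s$ is

$$c_o(t)=c_{js}+\sum_{\tau=s}^{t-1}h_{j\tau},$$

and $c_o(t)=\infty$ for $t<s$. Once the setups are chosen, each demand is best served from its cheapest lot. Write $K(S)=\sum_{o\in S}K_o$ and use the convention $0\cdot\infty=0$. Then $(P_i)$ asks for a set $S$ of lots that minimizes

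$$z(S)=K(S)+\sum_{t}d_t\min_{o\in S}c_o(t). \tag{4}$$

Let $z^*$ be the optimal value. Two parameters govern our results.

- The *growth factor* $\kappa\ge1$ satisfies $h_{j\tau'}\le\kappa h_{j\tau}$ for every facility $j$ and all $\tau<\tau'$. It imposes no relation between different facilities.
- The *demand range* $D$ is $\sum_t d_t$ divided by the smallest positive $d_t$.

Throughout, $0<\varepsilon\le1/2$, and "poly" denotes a fixed polynomial in the input size and $1/\varepsilon$.

### 2.2 Model Analysis

The original shortest path algorithm divides the horizon into intervals and produces each interval's demand in its first period. To see what it misses, take demands $(1,10,1)$ and two facilities with time-invariant costs $(K,c,h)=(3,1,0)$ and $(5,0,10)$. The best such plan costs 13. Serving periods 1 and 3 from one lot at the first facility, and period 2 from the second facility, costs 10.

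A network for $(P_i)$ must therefore remember the prices that earlier lots offer to later periods. When $\kappa$ is bounded, there are few such price lists up to a small error.

**Theorem 1.** *If $(P_i)$ has growth factor $\kappa$, a solution of cost at most $(1+\varepsilon)z^*$ can be found by a shortest path computation in time $(2\kappa T)^{O(\varepsilon^{-1}\log 2\kappa)}\cdot\mathrm{poly}$.*

**Proof:** Let $s_o<t\le t'$. Each holding cost incurred from $t$ to $t'$ is at most $\kappa$ times the average of those incurred from $s_o$ to $t$. Hence

$$c_o(t')\le\left(1+\kappa\,\frac{t'-t}{t-s_o}\right)c_o(t). \tag{5}$$

*Rounding.* Put $q=\lceil2\kappa/\varepsilon\rceil$. Let $\Pi_s$ consist of $T$ and of all periods $t\ge s$ such that, for some $e\ge0$, $t$ is a multiple of $2^e$ and $t-s\le(q+1)2^e$. Then

$$|\Pi_s|\le1+(q+2)(1+\log_2T),\qquad \Pi_s\cap[s',T]\subseteq\Pi_{s'}\quad\text{for } s\le s'.$$

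For $t\ge s$, let $\pi_s(t)$ be the first member of $\Pi_s$ that is at least $t$. If $t-s\le q$, then $\pi_s(t)=t$. Otherwise take the least $e$ with $t-s\le q2^e$. The first multiple of $2^e$ at or after $t$ belongs to $\Pi_s$ or exceeds $T$. So

$$\pi_s(t)-t<2^e<2(t-s)/q\le\varepsilon(t-s)/\kappa .$$

Define $\hat c_o(t)$ by rounding $c_o(\pi_{s_o}(t))$ up to an integer power of $1+\varepsilon$, leaving zero unchanged. By (5), $c_o\le\hat c_o\le(1+\varepsilon)^2c_o$.

*The network.* Process the periods in order, and within period $v$ process the $m$ lots that start in $v$. A node records $v$, the number of those lots already processed, and a price list $E$ on $[v,T]$. The list is the pointwise minimum of $\hat c_o$ over the lots selected so far. There are three kinds of arc.

- Skipping the next lot costs nothing.
- Selecting the next lot $o$ costs $K_o$ and replaces $E$ by $\min(E,\hat c_o)$.
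- After the last lot of period $v$, moving to period $v+1$ costs $d_vE(v)$.

Paths through all $T$ periods correspond to sets of lots, and their lengths are the rounded costs (4).

*Its size.* Consider a reachable list with $v<T$ and at least one lot selected. Each of $E(v)$ and $E(v+1)$ has at most $mT$ possible values. The list is nondecreasing, and $E(t)\ne E(t+1)$ only if $t\in\Pi_v$. Applying (5) to a lot that attains $E(v+1)$ gives

$$E(T)\le(1+\varepsilon)(1+\kappa T)\,E(v+1).$$

The rest of the list is therefore determined by placing at most $R=\lceil1+\log_{1+\varepsilon}(1+\kappa T)\rceil$ increases, each by a factor $1+\varepsilon$, at members of $\Pi_v$. Since $|\Pi_v|/R=O(\kappa)$, the number of placements is at most

$$\binom{R+|\Pi_v|}{R}\le\bigl(O(\kappa)\bigr)^{R}=(2\kappa T)^{O(\varepsilon^{-1}\log2\kappa)}.$$

For $v=T$ there are at most $mT+1$ lists. We generate the reachable nodes and compute a shortest path, with $\varepsilon/3$ in place of $\varepsilon$. □

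## 3. Solution Methodology for Arbitrary Holding Costs

Without a bound on $\kappa$, the unit cost of a lot can jump in any period, so periods cannot be rounded. Costs can still be rounded to $O(\varepsilon^{-1}\log(D/\varepsilon))$ levels. A price list must then name the period at which each level ends, which gives $T^{O(\log D)}$ lists for fixed $\varepsilon$. We replace the exponent $\log D$ by $\log\log D$.

**Theorem 2.** *Consider problem (4) for any explicitly given family of lots with nonnegative costs, where $c_o(t)\in[0,\infty]$ is infinite for $t<s_o$ and nondecreasing for $t\ge s_o$. Suppose $z^*<\infty$, and let $\Lambda=\varepsilon^{-1}\ln(D/\varepsilon)$. A solution of cost at most $(1+\varepsilon)z^*$ can be found deterministically in time $2^{O(\Lambda\log\Lambda)}\cdot\mathrm{poly}$. In particular, for fixed $\varepsilon$, problem $(P_i)$ can be so approximated in time $D^{O(\log\log D)}\cdot\mathrm{poly}$.*

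The algorithm works backward in time. An earlier lot acts on later periods as a ceiling on their unit cost. We allow a recursive call to use such a ceiling before the lot providing it has been chosen. The call spends its budget to move as far back as it can. It then leaves a commitment, which a subsequent call must honor by buying a suitable lot.

### 3.1 Levels, Tasks and Commitments

Delete the periods of zero demand. Move each start to the first remaining period at or after it, and discard the lot if there is none. Rescale quantities so that the smallest demand is 1. In Sections 3.1–3.3, $T$ is the number of remaining periods, so $T\le D=\sum_td_t$.

Let $Z=\max_t\min_o\,(K_o+d_tc_o(t))$. Every solution costs at least $Z$, and taking a best lot for each period costs at most $TZ$. If $Z=0$ this solves the problem, so assume $Z>0$. Define

$$\theta_l=\frac{\varepsilon Z}{D}(1+\varepsilon)^{l-1}\quad(l=1,\dots,L),\qquad\theta_{L+1}=\infty,$$

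where $L$ is the least index with $\theta_L\ge TZ$. Then $L=O(\Lambda)$.

The *level* $\ell_o(t)$ is the least $l$ with $\theta_l\ge c_o(t)$. Put $g_S(t)=\min_{o\in S}\ell_o(t)$, with $g_\emptyset=L+1$. Replace $c_o(t)$ by $\theta_{\ell_o(t)}$, and raise every setup cost below $\theta_1$ to $\theta_1$.

No cost decreases. Some optimal solution has at most $T$ lots and uses only unit costs of at most $TZ$. Its rounded cost is at most

$$(1+\varepsilon)z^*+\theta_1(D+T)\le(1+3\varepsilon)z^*. \tag{6}$$

From now on all costs are rounded costs.

A *commitment* is a triple $(u,v,k)$ with $u<v$ and $k\le L$. A lot $o$ *honors* it if $\ell_o(t)\le k$ for all $u<t\le v$. A set of lots honors a set $A$ of commitments if each member of $A$ is honored by one of its lots.

The cost of serving the periods $(u,v]$ from $S$ under *ceiling* $l$ is

$$C(S,u,v,l)=K(S)+\sum_{u<t\le v}d_t\,\theta_{\min\{l,\,g_S(t)\}},$$

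where the sum is empty if $u\ge v$.

A *task* is a triple $(v,l,A)$ with $0\le v\le T$ and $1\le l\le L+1$. Given a task and a budget $B$, a set $S$ is *admissible* if it honors $A$ and $K(S)\le B$. Its *reach* is the least integer $u\ge0$ with $C(S,u,v,l)\le B$. The reach is at most $v$, and a smaller reach is better.

Finally, set

$$H=2(\lfloor\log_2T\rfloor+1)+4L,\qquad\rho=1+\varepsilon/H .$$

The budget grid $\mathcal B$ consists of $0,\theta_1,\rho\theta_1,\rho^2\theta_1,\dots$, up to the first value that is at least $5TZ$. Thus $H=O(\Lambda)$ and $|\mathcal B|=O(\Lambda^2)$.

Write $\langle C\rangle$ for the least member of $\mathcal B$ that is at least $C$. We use this notation only when $C$ is bounded by a member of $\mathcal B$ and is either zero or at least $\theta_1$. In that case $\langle C\rangle\le\rho C$.

### 3.2 The Recursive Algorithm

Procedure $\mathrm{Plan}_r(v,l,A;B)$ takes a depth $r\ge0$, a task and a budget $B\in\mathcal B$. It collects candidate sets of lots as follows. A failed call contributes no candidate that would use its output.

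**Step 1:** Take a set of minimum setup cost that honors $A$, if one exists. If $r=0$, go to Step 4.

**Step 2:** Take the output of $\mathrm{Plan}_{r-1}(v,l,A;B)$.

**Step 3:** For every $A_1\subseteq A$, every level $k\le l$ and all $B_1,B_2\in\mathcal B$, let $S_1$ be the output of $\mathrm{Plan}_{r-1}(v,k,A_1;B_1)$. Let $w$ be its reach in that call.

- **(a)** Take $S_1\cup\{o\}$ for every lot $o$.
- **(b)** Let $A_2$ be $A\setminus A_1$, together with the commitment $(w,v,k)$ if $k<l$ and $w<v$. Let $S_2$ be the output of $\mathrm{Plan}_{r-1}(w,l,A_2;B_2)$. Take $S_1\cup S_2$.

**Step 4:** Return an admissible candidate of least reach for $(v,l,A;B)$, breaking ties by a fixed rule. Fail if there is none.

The algorithm runs $\mathrm{Plan}_H(T,L+1,\emptyset;B)$ for every $B\in\mathcal B$. It returns the output for the least $B$ that gives reach 0. Since $\theta_{L+1}=\infty$, this output solves (4) at cost at most $B$.

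We record one property of Step 3(b). If $S_2$ has reach $u$ in its call, then $S_1\cup S_2$ honors $A$ and

$$C(S_1\cup S_2,u,v,l)\le B_1+B_2. \tag{7}$$

Indeed, $\min\{l,g_{S_1\cup S_2}\}\le\min\{k,g_{S_1}\}$ on $(w,v]$. This is immediate if $k=l$, and otherwise follows from the commitment that $S_2$ honors.

### 3.3 Analysis of the Algorithm

A *block* is a quadruple $(S,u,v,l)$ with $0\le u\le v\le T$. Its cost is $C=C(S,u,v,l)$. We say that it *has depth $r$* if $\mathrm{Plan}_r(v',l,A;B)$ returns a set of reach at most $u$ whenever

$$v'\le v,\qquad S\text{ honors }A,\qquad B\in\mathcal B,\qquad B\ge\rho^rC.$$

By Step 2, a block of depth $r$ also has depth $r+1$.

**Lemma 1.** ***(Concatenation):*** *Suppose that $(S',w,v,l)$ and $(S'',u,w,l)$ have depth $r$, and that their costs $C'$ and $C''$ sum to the cost of $(S'\cup S'',u,v,l)$. Then this last block has depth $r+1$.*

**Proof:** Take $v'\le v$, a set $A$ honored by $S'\cup S''$, and a grid budget $B\ge\rho^{r+1}(C'+C'')$. In Step 3, let $A_1$ be the commitments honored by $S'$. Choose $k=l$, $B_1=\langle\rho^rC'\rangle$ and $B_2=\langle\rho^rC''\rangle$.

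The first call has reach at most $w$. The second call starts at or before $w$, so it has reach at most $u$. Since $B_1+B_2\le B$, the claim follows from (7). □

**Lemma 2.** ***(Shallow decomposition):*** *Let $\nu\ge0$ and $0\le k<l$ be integers. Suppose that $v-u<2^\nu$ and that no period $t\in(u,v]$ has $k<g_S(t)<l$. Then the block $(S,u,v,l)$ has depth $2\nu+4k$.*

**Proof:** We use induction on $\nu+k$, for all $l$ at once. Write $g=g_S$.

If $u=v$ or $k=0$, every period of the block pays the ceiling price. The candidate of Step 1 then costs no more than $S$, so the block has depth 0. This includes the case $\nu=0$. Assume from now on that $u<v$ and $k\ge1$, and put $r=2\nu+4(k-1)$.

*Cutting the block into pieces.* Call a period *high* if $g(t)\ge k$. Set $p_0=v$, and repeat the following while $p_i>u$.

- If $g(p_i)=k$, choose a lot $o_i\in S$ of level $k$ at $p_i$, and put $a_i=s_{o_i}$. Otherwise put $a_i=p_i$.
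- Let $p_{i+1}$ be the last high period $t$ with $u<t<a_i$. If there is none, let $p_{i+1}=u$.

Piece $i$ is the interval $(p_{i+1},p_i]$. Let $S^{(i)}$ be the lots of $S$ that start in it. Lots starting at or before $u$ are given to the earliest piece, and lots starting after $v$ to the latest.

We claim that

$$\min\{l,g_{S^{(i)}}(t)\}=\min\{l,g(t)\}\qquad\text{for every }t\text{ in piece }i. \tag{8}$$

There are three cases.

- If $g(t)\ge l$, both sides equal $l$.
- If $g(t)<k$, let $o$ attain $g(t)$. By monotonicity, no period of $[s_o,t]$ is high. Since $p_{i+1}$ is high unless it equals $u$, we have $o\in S^{(i)}$.
- If $g(t)=k$, then $t$ is high, so $t\ge a_i$. This forces $g(p_i)=k$. The lot $o_i$ belongs to $S^{(i)}$ and has level at most $k$ throughout $[a_i,p_i]$.

By (8), any run of consecutive pieces, with its lots and the ceiling $l$, is a block whose cost is the sum of the costs of its pieces. It also satisfies the hypothesis on levels.

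Choose a piece that contains a median period of $(u,v]$. The runs before and after it each have fewer than $2^{\nu-1}$ periods. By induction they have depth $2(\nu-1)+4k=r+2$. It suffices to show that a single piece has depth $r+2$. At most two applications of Lemma 1 then give depth $r+4=2\nu+4k$.

*The structure of one piece.* A piece with no period of level $k$ has depth $r$ by induction. Consider any other piece. Rename it $(S,u,v,l)$, with cost $C$, and let $o$ be the lot $o_i$ chosen for it. Then $g\le k$ on the piece, $g<k$ on its periods before $s_o$, and $\ell_o\le k$ on $[s_o,v]$.

Let $f$ be the first period of the piece with $g(f)=k$, so that $f\ge s_o$. Let $S^+$ be the lots of $S$ that start after $f$, and let $S^-=S\setminus S^+$. Note that $o\in S^-$. Consider three blocks.

1. The block $(S^+,f-1,v,k)$, with cost $C^+$. Every lot of $S^-$ has level at least $k$ from $f$ onward. Hence $\min\{k,g_{S^+}\}=g$ on $[f,v]$.
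2. The block $(S^-,u,f-1,l)$, with cost $C^-$. On its periods, $g_{S^-}=g<k$.
3. The block $(S^-\setminus\{o\},u,\max\{u,s_o-1\},l)$, with cost $C^0$. Its periods precede $s_o$, so removing $o$ does not change their levels.

Each of these blocks satisfies the hypothesis with $k-1$ in place of $k$, and so has depth $r$. Moreover,

$$C^++C^-=C,\qquad C^++K_o+C^0\le C. \tag{9}$$

*Recovering the piece.* Take $v'\le v$, a set $A$ honored by $S$, and a grid budget $B\ge\rho^{r+2}C$. Partition $A$ into sets $A^+$, $A^o$ and $A^0$ that are honored by $S^+$, by $o$ and by $S^-\setminus\{o\}$, respectively.

Put $B^+=\langle\rho^rC^+\rangle$. Let $S_1$ be the output of $\mathrm{Plan}_r(v',k,A^+;B^+)$, and let $w$ be its reach. The first block gives $w\le f-1$. The call may have carried the ceiling $k$ further back than $o$ can provide it, so we distinguish two cases.

*Case 1: $w\ge s_o-1$.* If $w<v'$, the lot $o$ honors the new commitment $(w,v',k)$. Thus $S^-$ honors everything passed to the second call in Step 3(b). By the second block, that call has reach at most $u$ when its budget is $\langle\rho^rC^-\rangle$.

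By (9), the two budgets sum to at most $\rho^{r+1}C\le B$. By (7), $\mathrm{Plan}_{r+1}(v',l,A;B)$ has reach at most $u$. By Step 2, so does $\mathrm{Plan}_{r+2}(v',l,A;B)$.

*Case 2: $w<s_o-1$.* We buy $o$ at once and give up the progress made before its start. The set $S_1\cup\{o\}$ honors $A^+\cup A^o$. Since $\ell_o\le k$ on $[s_o,v']$, an interval that may be empty,

$$C(S_1\cup\{o\},\,s_o-1,\,v',\,l)\le B^++K_o .$$

Put $B'=\langle B^++K_o\rangle$, so that $B'\le\rho^{r+2}(C^++K_o)$. By Step 3(a), the call $\mathrm{Plan}_{r+1}(v',l,A^+\cup A^o;B')$ has some reach $w'\le s_o-1$. By the third block and Step 2, the call $\mathrm{Plan}_{r+1}(w',l,A^0;\langle\rho^rC^0\rangle)$ has reach at most $u$.

Step 3(b) of $\mathrm{Plan}_{r+2}(v',l,A;B)$ combines these two calls, using the ceiling $l$ in both. By (9), their budgets sum to at most $\rho^{r+2}C\le B$. By (7), the resulting candidate has reach at most $u$.

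In both cases the piece has depth $r+2$. □

Step 3 tries every subset of the commitments at every depth, which suggests $2^{\Theta(H^2)}$ calls. The true number is much smaller. Along a chain of recursive calls, a commitment that is not passed down never returns.

**Lemma 3.** *A call of $\mathrm{Plan}_H$ with no commitments takes time $2^{O(\Lambda\log\Lambda)}\cdot\mathrm{poly}$.*

**Proof:** Let $N(r,a)$ be the largest total number of calls generated by a call of depth $r$ with at most $a$ commitments. Put $Y=(L+1)|\mathcal B|^2$. Then $N(0,a)=1$, and

$$N(r,a)\le1+N(r-1,a)+Y\sum_{e=0}^a\binom ae\bigl(N(r-1,e)+N(r-1,a-e+1)\bigr).$$

Let $W=Y(H+1)+2$. We show by induction that $N(r,a)\le W^r(r+1)^a$ for $r\le H$. By the binomial theorem, the sum above is at most

$$W^{r-1}\bigl((r+1)^a+r(r+1)^a\bigr)=W^{r-1}(r+1)^{a+1}.$$

The first two terms total at most $2W^{r-1}(r+1)^a$, which completes the induction. Hence $N(H,0)\le W^H=2^{O(\Lambda\log\Lambda)}$.

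Each recursive call adds at most one commitment, so no call has more than $H$. Step 1 is a weighted set cover problem on at most $H$ elements, and dynamic programming over subsets solves it in time $2^H\cdot\mathrm{poly}$. The other work in a call, apart from recursion, obeys the same bound. □

**Proof of Theorem 2:** Let $S^*$ be optimal for the rounded costs, and let $C^*$ be its cost. Apply Lemma 2 to the block $(S^*,0,T,L+1)$, with $k=L$ and $\nu=\lfloor\log_2T\rfloor+1$. This block has depth $H$.

By (6), $\rho^HC^*\le e^{\varepsilon}(1+3\varepsilon)TZ<5TZ$. So the budget $\langle\rho^HC^*\rangle$ exists, and it gives reach 0. The output of the algorithm therefore costs at most $\rho^{H+1}C^*\le e^{5\varepsilon}z^*$. Running the algorithm with $\varepsilon/8$ gives the stated accuracy, and Lemma 3 gives the running time. □

### 3.4 The Capacitated Multi-Item Model

Pricing the capacities (1) changes only the production costs. Both schemes therefore fit into a standard price-directed decomposition.

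**Theorem 3.** *Suppose that (P) is feasible with optimal value $z_P>0$, and let $K_{\max}$ be its largest setup cost. One can find a plan that satisfies (2) and (3), uses at most $(1+\varepsilon)cap_{jt}$ of each capacity, and costs at most*

$$(1+\varepsilon)z_P+mT^2K_{\max}.$$

*This takes polynomial time and polynomially many calls to the scheme of Theorem 1 or Theorem 2. Each call has accuracy $\varepsilon/4$, and has the growth factor and demand range of one of the items.*

**Proof:** Call a plan for one item *simple* if it serves each positive demand from a single lot and has no unused setups. It has at most $T$ setups.

Take an optimal solution of (P), which we may assume produces no surplus. Assign each demand to a random lot in proportion to the flow it receives from that lot. This writes each item's flow as a mixture of simple plans. The mixtures respect the capacities, and their expected costs sum to at most $z_P$.

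We use the following result on min-max resource sharing (Müller, Radke and Vygen 2011). Each customer chooses a nonnegative usage vector from its own convex set, and the aim is to minimize the largest total usage of any resource. Suppose that nonnegative linear functions can be minimized over each set within a fixed factor $\sigma$. Then a solution within a factor $\sigma(1+\omega)$ can be found, as a mixture of oracle outputs, with a number of calls polynomial in $1/\omega$ and in the numbers of customers and resources.

Take the items as customers and $\sigma=1+\omega=1+\varepsilon/4$. The resources are the $mT$ loads, each divided by its capacity, and the cost, divided by a guess $\hat z$. The oracle problem is $(P_i)$ with all costs multiplied by one nonnegative number and with nonnegative amounts added to the production costs. This preserves $\kappa$ and $D$.

The value $z_P$ has polynomial encoding length. So among polynomially many powers of $1+\varepsilon/4$, one satisfies $z_P\le\hat z\le(1+\varepsilon/4)z_P$. For that guess the mixtures found have loads at most $(1+\varepsilon)cap_{jt}$ and expected cost at most $(1+\varepsilon)z_P$.

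Pool the simple plans generated for all guesses. Minimize expected cost over their mixtures, subject to the enlarged capacities. As in Manne (1958), a basic optimal solution has at most $n+mT$ positive weights.

Carry out the mixed flows and pay for every setup they use. For an item that mixes $e$ plans, the setup cost is at most that of the plan with the cheapest setups, plus $(e-1)TK_{\max}$. The numbers $e-1$ sum to at most $mT$, which gives the bound. □

## 4. Computational Limits

The Gap Exponential Time Hypothesis (Gap-ETH; Dinur 2016, Manurangsi and Raghavendra 2017) concerns 3-CNF formulas with $N$ clauses. It states that, for some $\mu_0,\gamma_0>0$, no algorithm running in time $O(2^{\mu_0N})$ distinguishes satisfiable formulas from those in which every assignment violates $\gamma_0N$ clauses.

We use a standard consequence, obtained through the linear-size reductions of Papadimitriou and Yannakakis (1991). There are constants $\Delta,\gamma,\mu>0$ such that no algorithm running in time $O(2^{\mu N})$ approximates minimum vertex cover within $1+\gamma$ on graphs with $N$ edges and maximum degree at most $\Delta$.

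**Theorem 4.** *Restrict $(P_i)$ to unit setup costs and holding costs in $[2,4]$, so that $\kappa=2$.*

*(i) It has no fully polynomial approximation scheme unless P = NP.*

*(ii) Under Gap-ETH there is $\eta>0$ such that, for every sufficiently small fixed $\varepsilon$, no $(1+\varepsilon)$-approximation algorithm runs in time $O((mTD)^{\eta/\varepsilon})$.*

**Proof:** Take a graph with edges $e_1,\dots,e_N$, no isolated vertices, and minimum vertex cover size $V^*$. For an integer $q\ge1$ define

$$a_0=q,\qquad w_i=\lceil a_{i-1}/q\rceil,\qquad a_i=a_{i-1}+w_i .$$

The $w_i$ are nondecreasing. Also $w_i\le2a_{i-1}/q$, so $a_N\le q\exp(2N/q)$.

Let $T=a_N+1$. The demand is $1/w_i$ in period $a_i+1$, for $i=1,\dots,N$, and zero elsewhere. Hence $D\le NT$.

Create one facility $j$ for each vertex, with setup cost 1. Its production cost is 0 in period 1 and $4T$ afterward. Let $F_j$ be the piecewise linear function through the values

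$$F_j(0)=0,\qquad F_j(a_0)=3a_0,\qquad F_j(a_i)=\begin{cases}3a_i& j\in e_i,\\ 3a_i+w_i& j\notin e_i.\end{cases}$$

Set $h_{j\tau}=F_j(\tau)-F_j(\tau-1)$ for $\tau<T$, and $h_{jT}=3$. These costs lie in $[2,4]$ because the $w_i$ are nondecreasing.

Any lot can be replaced by the period-1 lot of the same facility without raising the cost. A solution is therefore a nonempty set $V$ of vertices, and it costs

$$\Phi+|V|+(\text{number of edges not covered by }V),\qquad\text{where }\Phi=\sum_i3a_i/w_i\le6qN.$$

Adding one endpoint of each uncovered edge does not raise this cost. Hence $z^*=\Phi+V^*$, and a $(1+\varepsilon)$-approximate solution yields a vertex cover of size at most $V^*+7\varepsilon qN$.

For (i), take $q=N$ and $\varepsilon=1/(8N^2)$. The instance has polynomial size, and the cover found is minimum.

For (ii), suppose the maximum degree is at most $\Delta$, so that $V^*\ge N/\Delta$. Take $q=\lfloor\gamma/(7\Delta\varepsilon)\rfloor$, which is at least $\gamma/(14\Delta\varepsilon)$ for small $\varepsilon$. The cover found has size at most $(1+\gamma)V^*$. Since $mTD\le2N^2T^2$,

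$$(mTD)^{\eta/\varepsilon}\le N^{O(1)}\exp(56\,\eta\Delta N/\gamma).$$

For $\eta=\mu\gamma/(112\Delta)$ this is $O(2^{\mu N})$. Constructing the instance takes time $N^{O(1)}\exp(O(N/q))$, which is also $O(2^{\mu N})$ for small $\varepsilon$. This contradicts Gap-ETH. □

**Theorem 5.** *Fix $0<\alpha<1$. If $\kappa$ and $D$ are both unrestricted, approximating $(P_i)$ within $(1-\alpha)\ln T$ is NP-hard, even with unit setup costs.*

**Proof:** Take a set cover instance on the elements $1,\dots,T$, and create one facility $j$ for each set. Give its period-1 lot the unit cost $(T+1)^t$ in period $t$ if set $j$ contains $t$, and $(T+1)^{t+1}$ otherwise. This sequence is nondecreasing, so its differences are valid holding costs.

Production after period 1 costs $(T+1)^{T+1}$, so only period-1 lots are needed. Let $d_t=1/(T(T+1)^t)$. A covered element then costs $1/T$, and an uncovered one costs $1+1/T$. Thus $z^*$ is one more than the minimum cover size, and any solution yields a cover of size at most its cost.

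Covers of size less than $2/\alpha$ can be found by enumeration. For larger optima, the assumed algorithm approximates set cover within $(1-\alpha/2)\ln T$. That is NP-hard (Dinur and Steurer 2014). □

We close with four observations.

1. Under either restriction, the number of facilities enters the running time only through a fixed polynomial. The logarithmic hardness of Theorem 5 uses very wide ranges in the demands and the holding costs together.

2. Theorem 2 uses only monotonicity. It therefore covers lead times, expiry dates, age-dependent holding costs and time-varying setup costs. It also covers nonnegative unit shipping costs $r_{jt}$ that satisfy $r_{jt}\le h_{jt}+r_{j,t+1}$.

3. Some condition on shipping costs is necessary. Arbitrary shipping costs in $\{0,1\}$ encode set cover with unit demands, unit setup costs and no other costs.

4. The running time in Theorem 2 is not polynomial. Theorem 4 rules out $2^{o(\Lambda)}\cdot\mathrm{poly}$ under Gap-ETH, while we achieve $2^{O(\Lambda\log\Lambda)}\cdot\mathrm{poly}$. We have not settled whether the factor $\log\Lambda$ can be removed. Removing it would give a polynomial-time scheme for arbitrary holding costs and polynomial demand range.
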